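# Protocols versus Factorizations in Noninteractive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds, Nikolov and Pitassi characterized the sample complexity of agnostic *learning* and *refutation* under non-interactive local differential privacy by the approximate $\gamma_2$ norm of the concept matrix. We give a short, self-contained proof of their theorem. For the lower bound, we read a factorization off the protocol: the message densities form the right factor, and a two-point test with hyperplane separation gives the left factor one row at a time. The proof also replaces their $O(\log(1/\alpha))$ loss in accuracy by a constant. The same method gives their lower bound for realizable refutation, again without the logarithm.

## 1 Introduction

We consider two tasks associated with a finite concept class $\mathcal C\subseteq\{\pm1\}^{\mathcal U}$. In both, the input is a sample from an unknown distribution $\lambda$ on $\mathcal U\times\{\pm1\}$, and a hypothesis $h:\mathcal U\to\{\pm1\}$ is judged by its loss $L_\lambda(h)=\Pr_{(x,y)\sim\lambda}[h(x)\ne y]$.

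- To *$(\alpha,\beta)$-learn $\mathcal C$ agnostically* is to output, with probability at least $1-\beta$, some $h$ with $L_\lambda(h)\le\min_{c\in\mathcal C}L_\lambda(c)+\alpha$. The hypothesis need not lie in $\mathcal C$.
- To *$(\alpha,\beta)$-refute $\mathcal C$ agnostically* is to accept if $\min_{c\in\mathcal C}L_\lambda(c)\le\frac12-\alpha$, and to reject if every hypothesis has loss $\frac12$, in each case with probability at least $1-\beta$.

Without privacy constraints, reductions between learning and refutation were given by Vadhan [Vad17] and by Kothari and Livni [KL18]. These reductions are adaptive, so they are unavailable under *non-interactive local differential privacy* (LDP) [KLNRS11], where every participant privatizes one example and sends one message. Edmonds, Nikolov and Pitassi [ENP22], building on Edmonds, Nikolov and Ullman [ENU20], showed that the two agnostic tasks are nevertheless equivalent in this model, because one matrix norm governs both.

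Our goal is a simpler proof of that theorem. Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 applies the method to the realizable case.

### 1.1 Characterization of agnostic learning

The *concept matrix* $W\in\{\pm1\}^{\mathcal C\times\mathcal U}$ has entries $w_{c,x}=c(x)$. Its approximate $\gamma_2$ norm is defined in Section 2.1.

**Theorem 1.** *Let $\mathcal C$ be a finite concept class with concept matrix $W$, and let $\varepsilon\in(0,1]$ and $\alpha,\beta\in(0,\frac12]$. Non-interactive $\varepsilon$-LDP protocols can $(2\alpha,\beta)$-learn and $(2\alpha,\beta)$-refute $\mathcal C$ agnostically with sample size*
$$n=O\left(\frac{\gamma_2(W,\alpha)^2\log(|\mathcal C|/\beta)}{\varepsilon^2\alpha^2}\right).$$
*In the other direction, let $\beta\le\frac12-\Omega(1)$. Every non-interactive $\varepsilon$-LDP protocol that $(\alpha/4,\beta)$-refutes $\mathcal C$ agnostically has*
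$$n=\Omega\left(\frac{\gamma_2(W,\alpha)^2}{\varepsilon^2\alpha^2}\right).$$
*If $|\mathcal C|\ge2$, so does every such protocol that $(\alpha/4,\beta)$-learns $\mathcal C$ agnostically.*

This is Theorem 1 of [ENP22] with a stronger lower bound. Their bound is for accuracy $\Omega(\alpha/\log(1/\alpha))$, and its numerator is $(\gamma_2(W,\alpha)-1)^2$, which is at most ours because $\gamma_2(W,\alpha)\ge1-\alpha\ge\frac12$.

We have made two implicit conditions explicit. First, a class with one concept is learned with no samples, so it must be excluded from the learning lower bound. Second, the theorem in [ENP22] is printed with $\varepsilon>0$, but its proof assumes $\varepsilon\le1$ (see Section 3.2 there), and neither bound is true for unbounded $\varepsilon$.[^1] Theorem 3 and Lemma 6 below give explicit bounds for every $\varepsilon>0$.

[^1]: The upper bound would tend to zero. For the lower bound, take the parities on $d$ bits, with $\alpha,\beta$ constant. Here $W$ is a Hadamard matrix, so $\gamma_2(W,\alpha)^2=\Omega(2^d)$. For some $\varepsilon=O(d)$, each participant may send the true example with probability $\frac12$ and a uniformly random example otherwise, and then $O(d)$ samples suffice.

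The only earlier proof we know is the one in [ENP22], which constructs hard instances that work against all protocols at once. It passes from $W$ to a difference matrix, takes an optimal dual solution for its approximate $\gamma_2$ norm, and turns the rows into pairs of distributions. These pairs are separated only on average, so they are binned and rescaled, which costs the logarithm. An averaged KL bound and a reweighting lemma, which compares an $\ell_\infty\to L_2$ operator norm with the dual norm $\gamma_2^*$, finish the argument. The duality, the binning, the KL bound and the reweighting all come from [ENU20], as does the lower bound for refutation.

We fix the protocol first. Its message densities then supply one side of a factorization, and the rows of the other side can be found independently of each other. Nothing is averaged over concepts, so nothing needs to be binned or reweighted, and $\gamma_2^*$ never appears. The tools that remain are textbook divergence inequalities and the separation of a point from a compact convex set. One argument covers both learning and refutation.

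Several ingredients have precedents.

- The $\chi^2$ calculation in Lemma 4 is standard in local privacy [DJW18], and the Gram matrix of our vectors is a variant of the channel matrix of Acharya, Canonne and Tyagi [ACT20].
- The relation between two-point tests and linear estimators of a single functional is due to Donoho and Liu [DL91]. It was developed through convex duality in [JN09, PW19], and under local privacy in [RS20]. Our separation step is an elementary instance of it.
- Daniely and Feldman [DF19] bound margin complexity, with polynomial losses, using the label-dependent parts of a non-adaptive learner's queries. Both they and [ENP22] run the learner on oppositely labelled distributions.
- The upper bound is the factorization mechanism of [ENU20], with a randomizer of the kind used in [DJW18, BBNS19]. We claim no novelty for it, and prove it to keep the paper self-contained.

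### 1.2 Characterization of realizable refutation

In the realizable case, [ENP22] replace $\gamma_2(W,\alpha)$ by a one-sided variant $\eta(\mathcal C,\alpha)$, recalled in Section 4. The next result is not needed for Theorem 1.

**Theorem 2.** *Let $\mathcal C$ be finite, $\varepsilon\in(0,1]$ and $\alpha,\beta\in(0,\frac12]$. Under non-interactive $\varepsilon$-LDP, one can $(3\alpha,\beta)$-learn and $(3\alpha,\beta)$-refute $\mathcal C$ realizably with*
$$n=O\left(\frac{\eta(\mathcal C,\alpha)^2\log(|\mathcal C|/\beta)}{\varepsilon^2\alpha^2}\right).$$
*For $\beta\le\frac12-\Omega(1)$, realizable $(\alpha/2,\beta)$-refutation requires $n=\Omega\big(\eta(\mathcal C,\alpha)^2/(\varepsilon^2\alpha^2)\big)$.*

The lower bound in [ENP22] is for accuracy $\Omega(\alpha/\log(1/\alpha))$. The upper bound is the one established in their Section 4. Their introduction states it with $2\alpha$ in place of $3\alpha$, which we do not claim.

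## 2 Preliminaries

### 2.1 Norms

For a matrix $M$, we write $\|M\|_{1\to\infty}$ for the largest absolute value of an entry, $\|M\|_{2\to\infty}$ for the largest $\ell_2$ norm of a row, and $\|M\|_{1\to2}$ for the largest $\ell_2$ norm of a column. Define
$$\gamma_2(M)=\min_{RA=M}\|R\|_{2\to\infty}\|A\|_{1\to2},\qquad \gamma_2(M,\alpha)=\min_{\|\widetilde M-M\|_{1\to\infty}\le\alpha}\gamma_2(\widetilde M).$$
The function $\gamma_2$ is a norm. It satisfies $\gamma_2(M)\ge\|M\|_{1\to\infty}$ by Cauchy–Schwarz, and it equals $1$ on rank-one sign matrices.

### 2.2 Differential privacy

A non-interactive $\varepsilon$-LDP protocol $\mathcal M$ on a finite data universe $\mathcal X$ consists of independent randomizers $\mathcal M_1,\dots,\mathcal M_n$ such that
$$\Pr[\mathcal M_i(z)\in S]\le e^\varepsilon\Pr[\mathcal M_i(z')\in S]$$
for all $z,z'\in\mathcal X$ and all events $S$. Its output on $z_1,\dots,z_n$ is a possibly randomized function of the messages $\mathcal M_i(z_i)$. We write $\mathcal M(\lambda^n)$ for the law of the output when the $z_i$ are drawn independently from $\lambda$. Distributions and functions on finite sets are identified with vectors.

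### 2.3 PAC learning

Our data universe is $\mathcal X=\mathcal U\times\{\pm1\}$. We take $\mathcal U$ to be finite. This loses nothing when $\mathcal C$ is finite, since points with identical columns in $W$ can be merged.

The agnostic tasks were defined above. *Realizable* learning requires the learning guarantee only when some concept has loss $0$. Realizable $(\alpha,\beta)$-refutation requires accepting when some concept has loss $0$, and rejecting when every hypothesis has loss at least $\alpha$, each with probability at least $1-\beta$.

Call an output *correct for $\lambda$* if the task permits it. For a refuter, both answers are correct when $\lambda$ is in neither promised case. In all lower bounds we put
$$\delta=1-2\beta>0.$$
We use Le Cam's two-point argument in the following form. If $\mathcal M$ solves a task with failure probability at most $\beta$, then
$$d_{\mathrm{TV}}\big(\mathcal M(\lambda^n),\mathcal M(\mu^n)\big)<\delta\quad\Longrightarrow\quad\text{some output is correct for both }\lambda\text{ and }\mu.\tag{1}$$
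Otherwise, the outputs correct for $\lambda$ would have probability at least $1-\beta$ under $\mathcal M(\lambda^n)$ and at most $\beta$ under $\mathcal M(\mu^n)$.

## 3 Protocols versus Factorizations: Agnostic Case

Since $e^\varepsilon-1\le2\varepsilon$ for $\varepsilon\le1$, the lower bounds in Theorem 1 follow from the next statement.

**Theorem 3.** *Let $\varepsilon>0$, $\alpha\in(0,\frac12]$ and $\beta<\frac12$, and let $\mathcal M$ be a non-interactive $\varepsilon$-LDP protocol on $n$ samples. Suppose that $\mathcal M$ $(\alpha/4,\beta)$-refutes $\mathcal C$ agnostically, or that $|\mathcal C|\ge2$ and $\mathcal M$ $(\alpha/4,\beta)$-learns $\mathcal C$ agnostically. Then*
$$\gamma_2(W,\alpha)\le\frac{4\alpha(e^\varepsilon-1)\sqrt n}{\delta}.$$

We prove Theorem 3 in Sections 3.1–3.3, and the upper bound in Section 3.4.

### 3.1 KL-divergence bound

The first lemma attaches a matrix with short columns to any protocol.

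**Lemma 4.** *For every non-interactive $\varepsilon$-LDP protocol $\mathcal M$ on $n$ samples, there is a matrix $A$ with columns $(a_z)_{z\in\mathcal X}$ such that $\|A\|_{1\to2}\le(e^\varepsilon-1)\sqrt n$ and, for all distributions $\lambda,\mu$ on $\mathcal X$,*
$$d_{\mathrm{TV}}\big(\mathcal M(\lambda^n),\mathcal M(\mu^n)\big)\le\|A(\lambda-\mu)\|_2.$$

*Proof.* Define a measure on messages by $\nu_i(\omega)=\min_z\Pr[\mathcal M_i(z)=\omega]$. (If the messages are not discrete, take the minimum of the densities of the laws of $\mathcal M_i(z)$ with respect to their sum.) This measure has mass at most $1$. By privacy, $\mathcal M_i(z)$ has a density $f_{i,z}$ with respect to $\nu_i$ with $1\le f_{i,z}\le e^\varepsilon$. Set
$$a_z=(f_{1,z}-1,\dots,f_{n,z}-1)\in L_2(\nu_1)\oplus\dots\oplus L_2(\nu_n),$$
so that $\|a_z\|_2\le(e^\varepsilon-1)\sqrt n$. Writing these finitely many vectors in an orthonormal basis of their span gives the matrix $A$.

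Under $\lambda^n$ the messages are independent, with densities $p_i=\sum_z\lambda(z)f_{i,z}$. Define $q_i$ in the same way from $\mu$. Then $q_i\ge1$ and $A(\lambda-\mu)=(p_i-q_i)_{i\le n}$. Post-processing does not increase total variation. Hence Pinsker's inequality, the additivity of KL-divergence, and the inequality $\mathrm{KL}\le\chi^2$ give
$$2\,d_{\mathrm{TV}}\big(\mathcal M(\lambda^n),\mathcal M(\mu^n)\big)^2\le\sum_{i=1}^n\mathrm{KL}(p_i\|q_i)\le\sum_{i=1}^n\int\frac{(p_i-q_i)^2}{q_i}\,d\nu_i\le\|A(\lambda-\mu)\|_2^2.\qquad\square$$

### 3.2 Hard distributions

Fix $\mathcal M$ as in Theorem 3, and let $A$ be its matrix. Let $B$ have columns $a_{(x,1)}-a_{(x,-1)}$ for $x\in\mathcal U$, so that
$$\|B\|_{1\to2}\le2(e^\varepsilon-1)\sqrt n.\tag{2}$$
If $\mathcal M$ is a refuter, let $c_0=0\in\mathbb R^{\mathcal U}$. If it is a learner, let $c_0$ be any fixed concept.

**Lemma 5.** *For all $c\in\mathcal C$ and $u\in\mathbb R^{\mathcal U}$,*
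$$\langle c-c_0,u\rangle\le\alpha\|u\|_1+\frac\alpha\delta\|Bu\|_2.$$

*Proof.* By homogeneity we may assume $\|u\|_1=1$. Put $t=\delta/(\delta+\|Bu\|_2)\in(0,1]$. The claim then reads $t\langle c-c_0,u\rangle\le\alpha$.

For $s\in[-1,1]$, consider the probability distribution
$$\lambda_s(x,y)=\tfrac12\big(|u_x|+s\,y\,u_x\big).$$
Directly from this formula,
$$L_{\lambda_s}(h)=\frac12-\frac s2\langle h,u\rangle\qquad\text{and}\qquad A(\lambda_s-\lambda_{s'})=\frac{s-s'}2\,Bu.$$
For $s,s'\in[-t,t]$, the last vector has norm at most $t\|Bu\|_2<\delta$. By Lemma 4 and (1), some output is then correct for both $\lambda_s$ and $\lambda_{s'}$.

*Refutation.* The only correct answer for $\lambda_0$ is to reject, so rejecting is also correct for $\lambda_t$. Hence $L_{\lambda_t}(c)>\frac12-\frac\alpha4$, that is, $t\langle c,u\rangle<\alpha/2$.

*Learning.* Some hypothesis $h$ is correct for both $\lambda_t$ and $\lambda_{-t}$. Comparing its loss with that of $c$ under $\lambda_t$, and with that of $c_0$ under $\lambda_{-t}$, gives
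$$t\langle c-h,u\rangle\le\alpha/2\qquad\text{and}\qquad t\langle h-c_0,u\rangle\le\alpha/2.$$
The sum of these inequalities is the claim. $\square$

### 3.3 Lower bound derivation

*Proof of Theorem 3.* The set
$$K=\{w+B^\top r:\ \|w\|_\infty\le\alpha,\ \|r\|_2\le\alpha/\delta\}\subseteq\mathbb R^{\mathcal U}$$
is compact and convex, and $\max_{v\in K}\langle v,u\rangle=\alpha\|u\|_1+\frac\alpha\delta\|Bu\|_2$. So Lemma 5 says that no hyperplane strictly separates $c-c_0$ from $K$, and therefore $c-c_0\in K$. Thus each $c\in\mathcal C$ has a vector $r_c$ with $\|r_c\|_2\le\alpha/\delta$ and $\|c-c_0-B^\top r_c\|_\infty\le\alpha$. Let $R$ be the matrix with rows $r_c$. Using (2),
$$\|W-\mathbf 1c_0^\top-RB\|_{1\to\infty}\le\alpha,\qquad\gamma_2(RB)\le\frac{2\alpha(e^\varepsilon-1)\sqrt n}\delta.$$

For a refuter, $c_0=0$ and we are done. For a learner, the triangle inequality gives $\gamma_2(W,\alpha)\le\gamma_2(RB)+1$. Since $|\mathcal C|\ge2$, some entry of $W-\mathbf 1c_0^\top$ is $\pm2$, so $\gamma_2(RB)\ge2-\alpha\ge1$. Hence $\gamma_2(W,\alpha)\le2\gamma_2(RB)$. $\square$

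### 3.4 Upper bound

We now go from a factorization to a protocol. Let $\kappa=(e^\varepsilon-1)/(e^\varepsilon+1)$, which is at least $\varepsilon/3$ when $\varepsilon\le1$.

**Lemma 6.** *Let $Q\in\mathbb R^{\mathcal C\times\mathcal X}$ be nonzero, and let $\varepsilon,\alpha>0$ and $\beta\in(0,1)$. There is a non-interactive $\varepsilon$-LDP protocol which, given*
$$n\ge\frac{2\pi\,\gamma_2(Q)^2\ln(2|\mathcal C|/\beta)}{\kappa^2\alpha^2}$$
*samples from any distribution $\lambda$, estimates all coordinates of $Q\lambda$ with error less than $\alpha$, with probability at least $1-\beta$.*

*Proof.* Write $Q=RV$ with $\|R\|_{2\to\infty}=\gamma:=\gamma_2(Q)$ and $\|V\|_{1\to2}=1$. By appending a row to $V$ and a zero column to $R$, we may assume that every column $v_z$ of $V$ is a unit vector.

A participant holding $z$ draws a standard Gaussian vector $g$ and sends $Y\in\{g,-g\}$, choosing the sign that makes $\langle Y,v_z\rangle$ positive with probability $(1+\kappa)/2$. Relative to the Gaussian measure, $Y$ has density $\omega\mapsto1+\kappa\operatorname{sign}\langle\omega,v_z\rangle$. This is $\varepsilon$-private, since $(1+\kappa)/(1-\kappa)=e^\varepsilon$. Moreover, $\mathbb E[Y\mid z]=\rho v_z$, where $\rho=\kappa\sqrt{2/\pi}$. The server outputs $\frac1{\rho n}\sum_iRY_i$, whose mean is $Q\lambda$.

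Fix a row $r$ of $R$ and let $S=\langle r,Y\rangle$. As $S=\pm\langle r,g\rangle$, we have $\mathbb E\cosh(\tau S)\le e^{\tau^2\gamma^2/2}$ for all real $\tau$. By Jensen's inequality and AM–GM,
$$\mathbb E\,e^{\tau(S-\mathbb ES)}\le\mathbb E\,e^{\tau S}\cdot\mathbb E\,e^{-\tau S}\le\big(\mathbb E\cosh(\tau S)\big)^2\le e^{\tau^2\gamma^2}.$$
By the Chernoff bound with $\tau=\pm\rho\alpha/(2\gamma^2)$, the corresponding coordinate has error at least $\alpha$ with probability at most $2\exp\big(-n\rho^2\alpha^2/(4\gamma^2)\big)\le\beta/|\mathcal C|$. A union bound over the rows completes the proof. $\square$

*Proof of Theorem 1.* Only the upper bound remains. Let $\widetilde W$ attain $\gamma_2(W,\alpha)$, and let $Q$ have entries $q_{c,(x,y)}=y\,\widetilde w_{c,x}$. Repeating and negating columns does not change $\gamma_2$, so $\gamma_2(Q)=\gamma_2(W,\alpha)$. Also, $(Q\lambda)_c$ is within $\alpha$ of $\mathbb E_\lambda[y\,c(x)]=1-2L_\lambda(c)$. So, with the stated sample size and with probability at least $1-\beta$, Lemma 6 yields numbers $\ell_c$ such that
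$$|\ell_c-L_\lambda(c)|<\alpha\qquad\text{for all }c\in\mathcal C.$$
A concept minimizing $\ell_c$ has loss within $2\alpha$ of the optimum, which solves the learning problem. For any threshold $\theta$, accepting exactly when $\min_c\ell_c<\theta+\alpha$ distinguishes $\min_cL_\lambda(c)\le\theta$ from $\min_cL_\lambda(c)\ge\theta+2\alpha$. Taking $\theta=\frac12-2\alpha$ solves the refutation problem. $\square$

## 4 Protocols versus Factorizations: Realizable Case

We first restate the quantity $\eta$ of [ENP22] row by row.

**Definition 7.** For $c\in\mathcal C$, let $P_c$ be the polyhedron of vectors $v\in\mathbb R^{\mathcal X}$ for which there is a shift $\theta\in\mathbb R$ with
$$|v(x,c(x))-\theta|\le\alpha\quad\text{and}\quad v(x,-c(x))-\theta\ge1\qquad\text{for all }x\in\mathcal U.$$
Then $\eta(\mathcal C,\alpha)$ is the minimum of $\gamma_2(Q)$ over matrices $Q\in\mathbb R^{\mathcal C\times\mathcal X}$ whose row $c$ lies in $P_c$ for every $c$.

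### 4.1 Upper bound

We follow [ENP22]. Let $Q$ attain $\eta(\mathcal C,\alpha)$, with shifts $\theta_c$. The quantity $(Q\lambda)_c-\theta_c$ is at most $\alpha$ when $L_\lambda(c)=0$, and is always at least $L_\lambda(c)-\alpha$. Use Lemma 6 to estimate these quantities with error less than $\alpha/2$, and keep the concepts whose estimate is below $3\alpha/2$. Every concept with loss $0$ is kept, and every concept kept has loss below $3\alpha$. The learner outputs any concept that was kept, and the refuter accepts exactly when there is one. This proves the upper bound in Theorem 2.

### 4.2 Lower bound

**Lemma 8.** *Suppose that a non-interactive $\varepsilon$-LDP protocol $(\alpha/2,\beta)$-refutes $\mathcal C$ realizably, and let $A$ be its matrix from Lemma 4. For each $c\in\mathcal C$ there is a vector $r_c$ with $\|r_c\|_2\le\alpha/\delta$ and $A^\top r_c\in P_c$.*

*Proof.* Suppose this fails for some $c$. Then the compact convex set $\{A^\top r:\|r\|_2\le\alpha/\delta\}$ can be strictly separated from the closed convex set $P_c$. That is, some $u\ne0$ satisfies
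$$\frac\alpha\delta\|Au\|_2<\langle u,v\rangle\qquad\text{for all }v\in P_c.$$
Within $P_c$ we may shift $v$ by any constant, or increase any entry $v(x,-c(x))$. Hence the entries of $u$ sum to zero, and $u(x,-c(x))\ge0$ for all $x$. After scaling, $u=\lambda-\mu$ for probability distributions $\lambda,\mu$ with disjoint supports, and $L_\mu(c)=0$.

Let $\Delta=L_\lambda(c)$. Choose $v\in P_c$ equal to $1$ at the points $(x,-c(x))$, to $\alpha$ on the support of $\mu$, and to $0$ elsewhere. This gives $\frac\alpha\delta\|Au\|_2<\Delta-\alpha$. So $t=\alpha/\Delta$ lies in $(0,1)$, and $t\|Au\|_2<\delta$.

We now use a mixing device from [ENP22]. Let $\sigma$ be the distribution obtained from $\lambda$ by relabelling each point according to $c$, and put
$$\mu'=\tfrac12(\sigma+\mu),\qquad\lambda'=\tfrac12\big(\sigma+t\lambda+(1-t)\mu\big).$$
Since $L_{\mu'}(c)=0$, the only correct answer for $\mu'$ is to accept. For every $x$,
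$$\lambda'(x,c(x))\ge\tfrac12\sigma(x,c(x))\ge\tfrac t2\lambda(x,-c(x))=\lambda'(x,-c(x)).$$
Thus every hypothesis has loss at least $L_{\lambda'}(c)=t\Delta/2=\alpha/2$ under $\lambda'$, and the only correct answer for $\lambda'$ is to reject. But $\|A(\lambda'-\mu')\|_2=\frac t2\|Au\|_2<\delta$, which contradicts Lemma 4 and (1). $\square$

*Proof of Theorem 2.* The upper bound was shown in Section 4.1. For the lower bound, let $R$ have the rows $r_c$ from Lemma 8. Then $RA$ is feasible in Definition 7, so
$$\eta(\mathcal C,\alpha)\le\gamma_2(RA)\le\frac{\alpha(e^\varepsilon-1)\sqrt n}{\delta}.$$
Solving for $n$ gives the claim. $\square$

## 5 Open problems

The bounds in Theorem 1 still differ by a factor $\log|\mathcal C|$ in sample size, besides a constant factor in accuracy. Our lower bound treats one concept at a time, so it does not measure the cost of being accurate on all concepts simultaneously. Is there a refinement of $\gamma_2(W,\alpha)$ that captures this cost?

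The argument also does not decide whether realizable learning implies realizable refutation, a question raised in [ENP22]. The distributions $\lambda_{\pm t}$ and $\lambda'$ used above have noisy labels in general, and a realizable learner promises nothing on them.
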